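# Dynamic Pari-mutuel Markets: Uncertain Payoffs and the Limits of Information Aggregation

Claude

*Autonomous unpublished manuscript*

## Abstract

The Dynamic Pari-mutuel Market-Maker (DPM) posts prices continuously but divides its pool among the winners, so the payoff of a share is unknown until the market closes. We determine how much such a market can learn when traders forecast that payoff correctly. Our traders are risk neutral, hold conditionally independent signals, choose when to trade within a public schedule, and place at most one buy order each. Our cost functions include the share-ratio rule and every $\ell_r$ norm with $1<r<\infty$.

If likelihood ratios are bounded by $L\ge2$, then in every Nash equilibrium the best guess based on the entire trading record is wrong with probability at least $cL^{-N}$. Here $c$ and $N$ do not depend on the number of traders. With two outcomes and identically distributed signals, large markets learn the outcome if and only if the likelihood ratio is unbounded. For the two-outcome share-ratio rule, opened at the prior with one turn per trader, signals with log-likelihood ratios at most $\delta$ move the public belief by $O(\delta)$ in mean square, and this order is attained. The market thus absorbs the equivalent of $O(1/\delta)$ signals, although order $1/\delta^2$ are needed to learn the outcome.

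## 1 Introduction

The organizer of a pari-mutuel market must decide whether a winning share will pay a fixed amount. It does under Hanson's Logarithmic Market Scoring Rule (LMSR) [7] and under the Sequential Convex Pari-mutuel Mechanism (SCPM) of Peters, So and Ye [15]. In Pennock's DPM [14], the winners split the pool. A share then has a guaranteed floor, but its final payoff depends on all later orders. We ask whether this choice affects the main purpose of a prediction market, which is to collect what its traders know.

**Dynamic Pari-mutuel Markets** Pennock assumed that the expected final payoff of a winning share equals its current payoff, and asked whether this *random walk conjecture* can be derived from market efficiency. The share-ratio DPM was later used in the Tech Buzz Game, studied by Chen et al. [4]. Peters, So and Ye [15] compared it with the LMSR and the SCPM by simulation. When traders took the current payoff at face value, the DPM performed well and was the only one of the three whose prices settled. When they counted only the floor, it accepted almost no orders. The authors left open what happens at intermediate levels of discounting.

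Agrawal et al. [1] developed a common framework for pari-mutuel market-makers, and Nikolova and Sami [12] related the DPM to the spherical scoring rule. The closest work to ours is that of Lin and Chen [11], who analyze forward-looking traders in short two-player DPM games. Koessler et al. [9] study informed betting in the standard pool. We know of no earlier result on what the DPM learns from many rational traders.

**Information Aggregation** Ostrovsky [13] showed that market scoring rules aggregate information in every Nash equilibrium for separable securities. In contrast, agents with finitely many actions may herd, as in Bikhchandani et al. [3]. Smith and Sørensen [16] identified the boundedness of private beliefs as the deciding condition. Flexible prices prevent cascades in the basic model of Avery and Zemsky [2], and transaction costs restore them (Lee [10], Cipriani and Guarino [5]).

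The DPM has flexible prices, a continuum of orders and no fees. We show that it nevertheless behaves like the herding models. The reason is that the discount on its payoffs is determined by its accuracy. If the market is going to identify the winner, then nearly the whole pool will end up on the winner, and a winning share will pay little more than the floor. Rational traders therefore become the conservative traders of [15]. They face a wide spread and stop trading, so the market cannot identify the winner after all. This circle resembles the paradox of Grossman and Stiglitz [6], but information here is free. The difficulty is to close the circle in every equilibrium, since payoffs are unbounded and traders can signal, wait and threaten.

In Section 2, we describe the game, show that the random walk conjecture fails in it, and bound the value of the uncertain payoff in terms of the market's error. In Section 3, we prove the results on bounded, unbounded and weak signals and compare them with the LMSR. Section 4 discusses the limits of the model.

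## 2 The DPM with Rational Traders

There are $S\ge2$ states. The true state $\omega$ is drawn from a common prior $\mu^0$ with full support. For a probability vector $\mu$, let $\mathrm{err}(\mu)=1-\max_i\mu_i$. The letters $c$ and $K$ denote positive constants that may change from line to line. They depend only on the cost function, the seed shares and the prior.

Table 1: Notation

| Variable | Name | Description |
|---|---|---|
| $q^t$, $x^t$ | Shares, order | Shares outstanding after turn $t$; order at turn $t$ |
| $C_t$ | Pool | $C(q^t)$ |
| $p_i$, $P_i$ | Price, payoff | $\partial_iC(q)$ and $C(q)/q_i$ |
| $\mu^t$ | Public belief | Law of $\omega$ given the record through turn $t$ |
| $v^t$, $w^t$ | Value, bonus value | Expected payoffs of the shares; $v^t-\mu^t$ |
| $\Phi_t$ | Remaining profit | Expected profit of all orders after turn $t$ |

### 2.1 The Mechanism

The organizer starts with seed shares $q^0>0$ and puts $B=C(q^0)$ into the pool. When the shares outstanding are $q$, an order $x\ge0$ costs $C(q+x)-C(q)$. If the market closes at $q$ and state $i$ occurs, each share of $i$ pays $P_i(q)=C(q)/q_i$.

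We assume that $C$ is continuous, convex and positively homogeneous of degree one on $[0,\infty)^S$, and that $C(e_i)=1$ for each unit vector $e_i$. We also assume that $C$ is continuously differentiable for $q>0$ and that, for some $r>1$ and $A\ge1$,

$$A^{-1}\left(\frac{q_i}{C(q)}\right)^{r-1}\le p_i(q)\le A\left(\frac{q_i}{C(q)}\right)^{r-1}.\tag{1}$$

The share-ratio DPM is $C(q)=\|q\|_2$, with $r=2$ and $A=1$. All $\ell_r$ norms with $1<r<\infty$ qualify, as do their finite convex combinations. The standard pool, $C(q)=\|q\|_1$, does not.

It follows that $C$ is increasing, that $\max_iq_i\le C(q)\le\sum_iq_i$, and that $p_i\le1$. Thus $P_i\ge1$. We call $1$ the *floor* and $P_i-1$ the *bonus*. The *implied probabilities* $\pi_i=q_ip_i/C$ sum to one by Euler's identity.

**Lemma 1** *Fix $i$ and let $z=\max_{j\ne i}q_j/C(q)$. Each of $1-\pi_i$, $1-q_i/C$ and $1-p_i$ lies between $cz^r$ and $Kz^r$. For every probability vector $\mu$,*

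$$C(q)-q\cdot\mu\ge c\,C(q)\,\mathrm{err}(\mu).$$

**Proof** The bounds on $1-\pi_i=\sum_{j\ne i}\pi_j$ follow from (1). Both $p_i$ and $q_i/C$ are at least $\pi_i$, which gives the other two upper bounds.

Let $\Delta(q)=C(q)-q_i$, and let $j$ attain the maximum in $z$. While the $j$th coordinate is raised from $q_j/2$ to $q_j$, its price is at least $cz^{r-1}$. The pool is at least $q_i$ at the start. Hence $\Delta(q)\ge cCz^r$.

Next put $\tilde q=q+hC(q)e_i$. The upper bound gives $\Delta(\tilde q)\le Kh^{1-r}C(q)z^r$, which is at most $\Delta(q)/2$ for a large constant $h$. By convexity, $\Delta(q)-\Delta(\tilde q)\le(1-p_i(q))hC(q)$. Hence $1-p_i\ge cz^r$.

Finally, $C-q\cdot\mu=\sum_i\mu_i(C-q_i)$, and $z\ge1/S$ for every $i$ other than one largest coordinate of $q$. ∎

### 2.2 The Trading Game

There are $n$ risk-neutral traders, whose signals are independent given $\omega$. A trader's signal has a positive density $f_i$ in state $i$, and these densities may differ between traders. A signal is *informative* if its law depends on the state. The signals are *$L$-bounded* if $f_i\le Lf_j$ for every trader and all $i,j$.

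A public schedule assigns each of $T$ turns to a trader, with at least one turn for each trader. At her turn, a trader who has not yet ordered may pass or place one order of any size. Traders may randomize, and all actions are public. We consider strategy profiles in which profits are integrable.

Let $\mathcal F_t$ be the record through turn $t$, and let $\mu^t_i=\Pr(\omega=i\mid\mathcal F_t)$. The *error* of the market is

$$\mathcal E=\mathbb E\,\mathrm{err}(\mu^T).$$

This is the probability of error of an observer who sees every action and knows the strategies. Any forecast based on prices does at least as badly.

The *guarantee* of an order is the infimum of the trader's conditional expected profit from it, over all ways in which the others might act afterward. A profile is *secure* if the following holds almost surely at every turn of a trader who has not yet ordered. Her expected profit, given her information and her current action, is at least the guarantee of every order, including $x=0$.

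Every Nash equilibrium is secure, since otherwise a trader could gain by switching to an order with a higher guarantee. We prove our general results for all secure profiles, so they require no equilibrium refinement.

#### 2.2.1 Properties of Secure Profiles

**Accounting**

Define

$$v_i^t=\mathbb E\big[\mathbf 1\{\omega=i\}P_i(q^T)\mid\mathcal F_t\big],\qquad w^t=v^t-\mu^t\ge0,$$

$$y_t=x^t\cdot v^t-(C_t-C_{t-1}),\qquad \Phi_t=C_t-q^t\cdot v^t.$$

The processes $\mu^t$, $v^t$ and $w^t$ are martingales. Let

$$g_t(x)=\mu^t\cdot x-C(q^{t-1}+x)+C_{t-1}$$

be the profit of the order $x$ when only the floor is counted.

**Lemma 2** *In a secure profile, $y_t\ge0$ and $\Phi_t=\mathbb E[\sum_{s>t}y_s\mid\mathcal F_t]$. Thus $\Phi$ is a nonnegative supermartingale with $\Phi_0\le B$. If an order is placed at turn $t$, then*

$$g_t(x)-g_t(x^t)\le x^t\cdot w^t\quad\text{for all }x\ge0,\tag{2}$$

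$$v_i^t\ge p_i(q^{t-1})\quad\text{for some }i.\tag{3}$$

**Proof** The whole pool is paid out. Hence the orders after turn $t$ earn $C_t-q^t_\omega P_\omega(q^T)$ in total, which gives the formula for $\Phi_t$.

A pass has $y_t=0$. For a trader with posterior $\hat\mu$, the guarantee of $x$ is at least $\hat\mu\cdot x-C(q^{t-1}+x)+C_{t-1}$. If she orders, we condition the security inequality on $\mathcal F_t$ and obtain $y_t\ge g_t(x)$. This holds for all rational $x$ simultaneously, and so for all $x$. Since $y_t=g_t(x^t)+x^t\cdot w^t$, we get (2).

Taking $x=0$ gives $y_t\ge0$. By convexity, $x^t\cdot v^t\ge C_t-C_{t-1}\ge x^t\cdot p(q^{t-1})$, and (3) follows. ∎

**The Final Mover**

Let $\tau$ be the first turn whose trader has not yet ordered and after which every turn belongs to her or to someone who has already ordered. Such a turn exists, because the last turn held by a trader who has not previously ordered has this property. Whether $\tau=t$ is known before turn $t$. We call this trader the *final mover*. Her problem is a variant of the betting problem of Isaacs [8].

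**Lemma 3** *In a secure profile, $\mu^T$ equals the posterior of the final mover. With $q=q^{\tau-1}$, there are random variables $\lambda\in(0,C(q)]$ and $Z\ge 0$ such that $\mathbb EZ\le K$ and, for every $i$,*

$$\mu_i^Tq_i\,P_i(q^T)^2=\lambda\,p_i(q^T),\qquad \mu_i^T\,C(q)/q_i\le Z.\tag{4}$$

**Proof** Let $\hat\mu$ be her posterior. She alone chooses the closing vector $q'$, and her expected profit is

$$C(q)-\sum_i\hat\mu_iq_iP_i(q').$$

This depends only on the direction of $q'$, and she can reach every positive direction. By security, $q^T$ minimizes the sum over the positive orthant. Let $\lambda$ be the minimum and $\Pi=C(q)-\lambda\ge0$ her profit.

The first-order condition is $\hat\mu_iq_iP_i(q^T)^2=\lambda p_i(q^T)$. It determines $\hat\mu$ from the public record, so $\hat\mu=\mu^T$.

She could instead buy $q_i$ shares of $i$. This costs at most $q_i$ and wins half of the pool in state $i$. Hence $\Pi\ge\hat\mu_iC(q)/2-q_i$, and we may take $Z=2+2\Pi/\min_jq^0_j$. Finally, $\mathbb E\Pi=\mathbb E\Phi_{\tau-1}\le B$. ∎

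Secure profiles exist whenever each trader has one turn and an informative signal with finitely many values. Indeed, let each trader place an order with the largest guarantee. For the last trader this maximum is attained, because the sum above tends to infinity at the boundary of the set of directions.

For an earlier trader, the guaranteed gross payoff of $x$ is homogeneous and upper semicontinuous. It is also strictly less than $C(x)$ for $x\ne0$. For $x>0$, closing in the direction of $x$ pays exactly $C(x)$, and this is the worst case only at the posterior $\pi(x)$. The next trader's signal moves the posterior off that point with positive probability. If $x$ has a zero coordinate, closing near the direction of $x$ already pays less than $C(x)$. Thus guarantees tend to $-\infty$ for large orders, and a maximum exists.

**Discounting**

Define the rational discount factors and the expected bonus by

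$$d_i^t=\frac{\mathbb E[P_i(q^T)\mid\omega=i,\mathcal F_t]}{P_i(q^t)},\qquad W=\mathbb E\,P_\omega(q^T)-1.$$

The random walk conjecture says that $d_i^t=1$. The conservative traders of [15] behave as if $W=0$.

**Theorem 1** *Every secure profile has the following properties.*

1. *We have $\sum_i\mu_i^td_i^t=1-\Phi_t/C_t$. If the last turn is the only turn of a trader with an informative signal, this is strictly less than $1$ for every $t<T$.*
2. *With $\alpha=\min\{1,r-1\}/(r+1)$, we have $c\,\mathcal E\le W\le K\mathcal E^{\alpha}$.*

**Proof**

(Part 1) The sum equals $q^t\cdot v^t/C_t$, which gives the identity. The last trader earns zero only if leaving the market unchanged is optimal. By the first-order condition, her posterior must then equal $\pi(q^{T-1})$. This fails with positive probability after every history, so $\Phi_t\ge\mathbb E[y_T\mid\mathcal F_t]>0$.

(Part 2) If $q^T_\omega$ is not the unique largest coordinate, Lemma 1 gives $P_\omega(q^T)\ge1+c$. Guessing the largest coordinate therefore shows that $\mathcal E\le KW$.

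For the upper bound, write $\mu=\mu^T$, $\varepsilon=\mathrm{err}(\mu)$, $P_i=P_i(q^T)$ and $\gamma=1/(r+1)$, and let $q=q^{\tau-1}$. By (1) and (4),

$$A^{-1}\lambda\le\mu_iq_iP_i^{r+1}\le A\lambda.$$

Since $\lambda\le C(q)$, this implies $P_i^{r+1}\le AZ/\mu_i^2$. Fix a most likely state $\ell$. For $i\ne\ell$ we have $\mu_i\le\varepsilon$, so

$$\mu_iP_i\le KZ^\gamma\varepsilon^{1-2\gamma}.$$

For $\ell$ itself, Lemma 1 and $\mu_\ell\ge1/S$ give

$$P_\ell-1=P_\ell\left(1-\frac1{P_\ell}\right)\le K\max_{j\ne\ell}\frac{P_\ell}{P_j}\le K\max_{j\ne\ell}\left(\frac{\mu_jq_j}{\mu_\ell q_\ell}\right)^{\gamma}\le K(\varepsilon Z)^\gamma.$$

Since $\alpha=\min\{\gamma,1-2\gamma\}$, we obtain $\sum_i\mu_i(P_i-1)\le KZ^\gamma\varepsilon^\alpha$. The inequalities of Hölder and Jensen now give $W\le K(\mathbb EZ)^\gamma(\mathbb E\varepsilon)^\alpha$. ∎

Thus an accurate DPM has an almost worthless bonus. For the share-ratio rule, $W\le K\mathcal E^{1/3}$.

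## 3 Performance Comparison

Our benchmark is the LMSR with one turn per trader. Its payoffs do not depend on later orders, so each trader moves the price to her posterior. The closing price is then the posterior given all $n$ signals. We now examine the DPM under three kinds of signals.

### 3.1 Bounded Signals

Suppose that the signals are $L$-bounded, and put $J=L^2$ and $\nu_t=1-\mu^t_1$. Consider the belief formed from the actions of everyone except the current trader. Each coordinate of her posterior is within a factor $L$ of that belief. Both $\mu^{t-1}$ and $\mu^t$ are averages of her posterior, so

$$J^{-1}\le\nu_t/\nu_{t-1}\le J.\tag{5}$$

We first show that passes cannot move the belief far unless orders are reasonably likely.

**Lemma 4** *Let $\sigma$ be a stopping time and $u=\nu_\sigma$. With conditional probability at least $1/(5J)$, one of the following occurs.*

1. *There is another order, and $\nu$ stays in $[u/(2J),2Ju]$ through the turn of that next order.*
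2. *There are no more orders, and $\nu$ stays in $(u/2,2u)$ through turn $T$.*

**Proof** Given $\mathcal F_\sigma$, the belief along the continuation in which everyone passes is deterministic. Let $t'$ be the first turn at which that continuation leaves $(u/2,2u)$ or has probability zero. If there is no such turn, the two alternatives have total probability one, by (5).

Otherwise, let $\beta$ be the probability of an order in $(\sigma,t']$. Such an order gives the first alternative. Stop the martingale $\nu$ at the earlier of $t'$ and the next order. This gives $(1-\beta)u/2\le2Ju\beta$, so $\beta\ge1/(5J)$. ∎

The following is our main result.

**Theorem 2** *Let $C$ satisfy the assumptions of Section 2.1. There is an exponent $N$, depending only on $r$, with the following property. For every $L\ge2$, every number of traders with $L$-bounded signals, every schedule and every secure profile,*

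$$\mathcal E\ge c\,L^{-N}.$$

*In particular, this holds in every Nash equilibrium.*

**Proof** Let $\eta=c_0J^{-40r}$, where $c_0$ is a sufficiently small constant, chosen after all other constants. Put $D=\eta^{-1/(4r)}$ and $\theta=\eta^6$. Define the event

$$\mathcal B=\{\mathrm{err}(\mu^T)\ge\eta^2\}\cup\{\max_t\|w^t\|_1>\theta\}\cup\{\max_t\Phi_t>1/\eta\}.$$

The process $\|w^t\|_1$ is a nonnegative martingale with mean $W$. Markov's inequality, the maximal inequality and Theorem 1 give

$$\Pr(\mathcal B)\le KW\eta^{-6}+B\eta.\tag{6}$$

We will show that $\Pr(\mathcal B)\ge c\eta^{1/3}$. We do so by following a path on which the belief approaches state 1, retreats, and then meets an order. Outside $\mathcal B$, that order will be unprofitable.

*Step 1 (The approach).* Let $\nu_t^*=\min_{s\le t}\nu_s$. For a large constant $K_0$, consider the conditions

$$\mu_1^t\ge1/K_0,\qquad \nu_t\le K_0(\nu_t^*)^{1-1/(2r)},\qquad \Phi_t\le K_0.\tag{7}$$

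The probability that $\omega=1$ and the first condition ever fails is at most $1/K_0$, by stopping at the first failure. The third ever fails with probability at most $B/K_0$.

If the second fails, then for some integer $k\ge0$ the martingale $\nu$ falls to $2^{-k}$ or below and later exceeds $K_02^{-(k+1)(1-1/(2r))}$. For each $k$ this has probability at most $2^{1-k/(2r)}/K_0$, and these bounds sum to at most $K/K_0$. We can therefore fix $K_0\ge2$ so that (7) holds at all turns with probability at least $\mu_1^0/2$.

Let $\sigma_1$ be the first turn with $\nu_t\le\eta$. Let $\mathcal G$ be the event that $\sigma_1$ exists and (7) holds through $\sigma_1$. If (7) always holds and $\sigma_1$ does not exist, then $\mathrm{err}(\mu^T)\ge\min\{\eta,1/K_0\}\ge\eta^2$. Hence

$$\Pr(\mathcal G\cup\mathcal B)\ge\mu_1^0/2.$$

*Step 2 (The retreat).* On $\mathcal G$, we continue in three stages.

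- Apply Lemma 4 at $\sigma_1$. In its first alternative, let $\sigma_2$ be the turn of the next order and put $u=\nu_{\sigma_2}$. Then $\eta/(2J^2)\le u\le2J\eta$.
- Wait until $\nu$ leaves $(u/2,Du)$. By optional stopping and (5), with conditional probability at least $1/(2JD)$ it either never leaves or leaves at the top. In the latter case, call the exit turn $\sigma_3$.
- Apply Lemma 4 at $\sigma_3$. In its first alternative, let $\bar t$ be the turn of the next order. Then $\nu_{\bar t}\ge Du/(2J)$.

In all of the alternatives just listed, from $\sigma_1$ until $\bar t$ or the close,

$$\eta^2\le\frac{\eta}{4J^2}\le\nu_t\le4J^3D\eta\le\frac12.\tag{8}$$

Thus each alternative in which the market closes before the next stage lies in $\mathcal B$.

It remains to show that reaching $\bar t$ also implies $\mathcal B$. Suppose that $\bar t$ is reached outside $\mathcal B$. By (8) and $16J^5D\le\eta^{-1/(2r)}$, the first two conditions in (7) hold through $\bar t$. Also, $\nu_t\ge\mathrm{err}(\mu^t)\ge\eta^2$ for all $t\le\bar t$. The remaining steps concern only these turns.

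*Step 3 (Few shares are wasted).* Lemma 1 gives

$$1/\eta\ge\Phi_t=C_t-q^t\cdot\mu^t-q^t\cdot w^t\ge(c\eta^2-\theta)C_t.$$

Hence $C_t\le K\eta^{-3}$. With $\varepsilon_t=\theta\|x^t\|_1$, it follows that $\sum_{t\le\bar t}\varepsilon_t\le K\eta^3$. By (2), no change to an order placed at turn $t$ can raise $g_t$ by more than $\varepsilon_t$.

Write $m_t=\max_{j\ne1}q_j^t$ and $z_t=m_t/C_t$. Consider removing half of the purchase of one type of share from $x^t$. During the removal, the share vector stays between $q^t/2$ and $q^t$.

- If we remove shares of state 1, their price stays above $1-K_1z_t^r$, for a constant $K_1$. Call this purchase *wasteful* if $\nu_t\ge2K_1z_t^r$.
- If we remove shares of $j\ne1$, their price stays above $c_1(q_j^t/C_t)^{r-1}$, for a constant $c_1$. Call this purchase *wasteful* if that bound is at least $2\nu_t$.

Removing half of a wasteful purchase $x_i^t$ raises $g_t$ by at least $x_i^t\nu_t/4$. Hence, for each $i$, the wasteful purchases total at most $4\eta^{-2}\sum_t\varepsilon_t\le K\eta\le\min_jq_j^0$. Consequently,

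$$q_i^t\le2q_i^s,\tag{9}$$

where $s\le t$ is the turn of the last purchase of $i$ that was not wasteful, or $s=0$ if there was none.

*Step 4 (The other holdings stay bounded).* Apply (9) with $i=1$. If $s>0$, then $z_s^r\ge c\nu_s$, so

$$q_1^s\le m_s/z_s\le Km_t(\nu_t^*)^{-1/r}.$$

The final bound is immediate if $s=0$. Since $C_t\le q_1^t+(S-1)m_t$, we obtain

$$z_t^r\ge c\,\nu_t^*\quad\text{for all }t\le\bar t.\tag{10}$$

We claim that $m_{\bar t}\le K$. Apply (9) at $\bar t$ to a state $j\neq 1$ attaining $m_{\bar t}$. The claim is clear if $s=0$. Otherwise $q_j^s\ge m_{\bar t}/2\ge m_s/2$, and the purchase was not wasteful, so $z_s^{r-1}\le K\nu_s$. With (10) and (7), this gives

$$c(\nu_s^*)^{1-1/r}\le\nu_s\le K_0(\nu_s^*)^{1-1/(2r)}.$$

Hence $\nu_s^*\ge c$. It follows that $z_s\ge c$ and that $s<\sigma_1$, so the third condition in (7) holds at $s$. By Lemma 1,

$$K_0\ge\Phi_s\ge(c\mu_1^sz_s^r-\theta)C_s\ge cC_s.$$

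Therefore $m_{\bar t}\le2C_s\le K$, as claimed.

*Step 5 (Every share is overpriced).* For $j\ne1$, (1), (10) and the claim give

$$p_j(q^{\bar t-1})\ge c\,C_{\bar t}^{-(r-1)}\ge c(\nu_{\bar t}^*)^{1-1/r}.$$

On the other hand,

$$v_j^{\bar t}\le\nu_{\bar t}+\theta\le2K_0(\nu_{\bar t}^*)^{1-1/(2r)}.$$

Since $\nu_{\bar t}^*\le\eta$, the value is strictly below the price.

For state 1, consider adding $C_{\sigma_2}$ shares of that state to the order at $\sigma_2$. The pool at most doubles, so by Lemma 1 this raises $g_{\sigma_2}$ by at least $C_{\sigma_2}(cz_{\sigma_2}^r-u)$. The gain is at most $\varepsilon_{\sigma_2}\le K\eta^3$, and so $z_{\sigma_2}^r\le Ku$.

The pool never decreases, and $c\le m_t\le K$. Thus $z_{\bar t-1}\le Kz_{\sigma_2}$, and Lemma 1 gives $1-p_1(q^{\bar t-1})\le Ku$. However,

$$1-v_1^{\bar t}\ge\nu_{\bar t}-\theta\ge\frac{Du}{4J}>Ku,$$

because $D/J\ge\eta^{-1/(8r)}$. Every share is therefore worth strictly less than its price at turn $\bar t$. This contradicts (3).

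Multiplying the probabilities in Steps 1 and 2, we conclude that

$$\Pr(\mathcal B)\ge\frac{\mu_1^0}{100J^3D}\ge c\eta^{1/3}.$$

By (6), $W\ge c\eta^7$. Theorem 1 then gives $\mathcal E\ge c\eta^{7/\alpha}$, which proves the theorem with $N=560r/\alpha$. ∎

We have not optimized $N$, but a power of $L$ is the right form. Take two states, one turn per trader, and symmetric binary signals with likelihood ratio $L$. By Lemma 3, the record reveals the last trader's posterior. Hence every secure profile satisfies

$$cL^{-N}\le\mathcal E\le\frac1{1+L}.$$

Thus $\log(1/\mathcal E)=\Theta(\log L)$ for every $n$, while the LMSR achieves $\Theta(n\log L)$. On this scale, the entire DPM is worth a bounded number of traders.

### 3.2 Unbounded Signals

Say that a signal *can single out* state $i$ if, for every $\varepsilon>0$, there is positive probability that $f_j\le\varepsilon f_i$ for all $j\ne i$. The next proof follows an idea of Ostrovsky [13], which is to add up the profits that traders can secure and compare the total with the subsidy.

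**Theorem 3** *Suppose that all traders have the same signal distribution, and that it can single out all but at most one of the states. As $n\to\infty$, both $\mathcal E$ and $\mathbb E[1-\pi_\omega(q^T)]$ tend to zero, uniformly over schedules and secure profiles.*

**Proof** Fix $\varepsilon\in(0,1)$. Consider a trader's first turn, with shares $q$ and a public belief $\mu$ satisfying $\mathrm{err}(\mu)\ge\varepsilon$. At least two states have probability at least $\varepsilon/S$. Call them $i$ and $j$, where $i$ can be singled out. Let $\hat\mu$ be her posterior. Choose $z_0>0$ with $A(2z_0)^{r-1}\le\varepsilon/(4S)$, and put $z=\max_{l\ne i}q_l/C(q)$.

Case 1 ($z\ge z_0$): She can buy $C(q)$ shares of $i$ at prices below $1-cz_0^r$. Her signal gives $\hat\mu_i\ge1-cz_0^r/2$ with a probability that is bounded below in terms of $\varepsilon$ and the signal distribution. She can then guarantee $cBz_0^r/2$.

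Case 2 ($z<z_0$): She can buy $z_0C(q)$ shares of $j$ at prices below $\varepsilon/(4S)$. Since $\hat\mu_j$ has mean at least $\varepsilon/S$, it is at least $\varepsilon/(2S)$ with probability at least $\varepsilon/(2S)$. She can then guarantee $Bz_0\varepsilon/(4S)$.

In both cases her expected profit is at least some $a(\varepsilon)>0$ that does not depend on $q$, $\mu$ or $n$.

Because $\mathrm{err}$ is concave, $\mathbb E\,\mathrm{err}(\mu^t)\ge\mathcal E$ at every turn. So each trader faces such a belief with probability at least $\mathcal E-\varepsilon$. Lemma 2 gives $n\,a(\varepsilon)(\mathcal E-\varepsilon)\le B$, and therefore $\mathcal E\to0$. Finally, Lemma 1 gives $1-\pi_\omega\le K(P_\omega-1)$, so Theorem 1 yields the statement about prices. ∎

For two states, Theorems 2 and 3 give a complete answer.

**Corollary 1** *Let $S=2$, and let all traders have the same signal distribution. Along any sequence of secure profiles with $n\to\infty$, we have $\mathcal E\to0$ if and only if $|\log(f_1/f_2)|$ is essentially unbounded.*

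### 3.3 Weak Signals

Prediction markets are often meant to combine many small pieces of information. We now find the exact order of what the share-ratio DPM can learn in that case.

In this subsection, $S=2$, $C(q)=\|q\|_2$, each trader has one turn, and the market opens at the prior, so that $\pi(q^0)=\mu^0$. The signals are $\exp(\delta)$-bounded, with $0<\delta\le1$. We write $\sqrt\mu$ for the unit vector $(\sqrt{\mu_1},\sqrt{\mu_2})$. Note that $p=q/C=\sqrt\pi$ and $P_i=1/p_i$.

We need one estimate on Bayesian updating. Let $\mu^\sharp$ be the update of a belief $\mu$ by $k$ signals. Let $\Lambda$ be their likelihood ratio for state 2 against state 1, and let $\mathbb E_1$ denote expectation in state 1. Then

$$\mathbb E\sqrt{\mu_1^\sharp}=\sqrt{\mu_1}\;\mathbb E_1\sqrt{\mu_1+\mu_2\Lambda}.\tag{11}$$

We have $\mathbb E_1\Lambda=1$ and $\mathbb E_1\Lambda^2\le(1+3\delta^2)^k$. Use the inequality $\sqrt y\ge1+(y-1)/2-(y-1)^2/2$ when $k\delta^2\le1$, and nonnegativity otherwise. By symmetry, for both $i$,

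$$(1-Kk\delta^2)\sqrt{\mu_i}\le\mathbb E\sqrt{\mu_i^\sharp}\le\sqrt{\mu_i}.\tag{12}$$

**Theorem 4** *Under the assumptions of this subsection, every secure profile with any number of traders satisfies*

$$V:=\mathbb E(\mu_1^n-\mu_1^0)^2\le K\delta.$$

*In particular, $\mathcal E\ge\mathrm{err}(\mu^0)-K\sqrt\delta$.*

**Proof**

*Step 1 (Late prices are close to the belief).* Put $H_t=1-p(q^t)\cdot\sqrt{\mu^t}=\frac12\|p(q^t)-\sqrt{\mu^t}\|_2^2$ and $\varphi_t=\Phi_t/C_t$. Fix a turn $t$ and let $k=n-t+1$. Write $p=p(q^{t-1})$ and $\mu=\mu^{t-1}$, and let $\mu^\sharp$ be the update of $\mu$ by the $k$ remaining signals.

For any nonnegative unit vector $b$ and any closing price $p'$, we have $b\cdot p'\le1$. The Cauchy–Schwarz inequality then gives

$$\sum_i\frac{\mu_i^\sharp b_i}{p_i'}\ge\left(b\cdot\sqrt{\mu^\sharp}\right)^2\ge2\,b\cdot\sqrt{\mu^\sharp}-1.\tag{13}$$

Given the record and the remaining signals, the closing price is independent of $\omega$. So the expectation of the left side is the expected payoff of the bundle $b$, however the remaining traders act. Taking $b=p$ and using (12), we find

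$$\varphi_{t-1}\le2H_{t-1}+Kk\delta^2.\tag{14}$$

Now take $b=\sqrt\mu$. The order $C_{t-1}\sqrt\mu$ has expected payoff at least $C_{t-1}(1-Kk\delta^2)$. It costs

$$C_{t-1}\left(\sqrt{4-2H_{t-1}}-1\right)\le C_{t-1}(1-H_{t-1}/2).$$

By security,

$$\mathbb E[y_t\mid\mathcal F_{t-1}]\ge C_{t-1}(H_{t-1}/2-Kk\delta^2).\tag{15}$$

Since $C_t\ge C_{t-1}$, Lemma 2 together with (14) and (15) gives

$$\mathbb E\varphi_t\le\tfrac34\,\mathbb E\varphi_{t-1}+K(n-t+1)\delta^2.$$

Also $\varphi_0\le Kn\delta^2$, by (14) and $H_0=0$. Iterating gives $\mathbb E\varphi_{n-1}\le K\delta^2$. Then (15) at $t=n$ gives $\mathbb EH_{n-1}\le K\delta^2$. The last turn changes $\sqrt\mu$ by at most $K\delta$. Hence $d=\|p(q^{n-1})-\sqrt{\mu^n}\|_2$ satisfies $\mathbb Ed^2\le K\delta^2$.

*Step 2 (Closing values).* Now write $p=p(q^{n-1})$ and $\mu=\mu^n$. From (4),

$$v_i^n=\mu_iP_i(q^n)\le\mu_i^{2/3}p_i^{-1/3}\le(\mu_iZ)^{1/3}.$$

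If $p_i\ge\sqrt{\mu_i}/2$, the first bound gives $v_i^n\le\sqrt{\mu_i}+d$.

Otherwise $\sqrt{\mu_i}\le2d$, and the second bound gives $v_i^n\le Kd^{2/3}Z^{1/3}$. This case requires $\mu_i\le\mu_i^0/2$ or $d\ge c$, so it has probability at most $K(V+\delta^2)$. By Hölder's inequality,

$$\mathbb E\big(v_i^n-\sqrt{\mu_i^n}\big)^+\le K\delta+K\delta^{2/3}(V+\delta^2)^{1/3}.\tag{16}$$

*Step 3 (The first order).* Let $\sigma$ be the turn of the first order, or $n$ if there is none. There is an $\mathcal F_\sigma$-measurable state $I$ with $v_I^\sigma\ge\sqrt{\mu_I^0}$. When there is an order, this is (3). When there is none, (4) gives $\mu^n=\mu^0$, and so $v^n=\sqrt{\mu^0}$.

An order changes $\mu_1$ by at most $K\delta$. By the martingale property, the single alternative of passing contributes no more than the orders do to the mean absolute change. So the conditional mean absolute change at a turn is at most $K\delta$ times the conditional probability of an order. Summing through $\sigma$ gives $\mathbb E|\mu_1^\sigma-\mu_1^0|\le K\delta$.

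We also have the elementary inequality

$$\sqrt{\mu_I^n}\le\sqrt{\mu_I^0}+\frac{\mu_I^n-\mu_I^0}{2\sqrt{\mu_I^0}}-\frac{(\mu_1^n-\mu_1^0)^2}{8}.$$

Take expectations, use optional stopping for $v$ and $\mu$, and apply (16). This gives

$$0\le\mathbb E\Big[v_I^n-\sqrt{\mu_I^0}\Big]\le K\delta+K\delta^{2/3}(V+\delta^2)^{1/3}-V/8.$$

Hence $V\le K\delta$. The bound on $\mathcal E$ follows from $|\mathrm{err}(\mu^n)-\mathrm{err}(\mu^0)|\le|\mu_1^n-\mu_1^0|$. ∎

The order of this bound is attained in an exact equilibrium.

**Theorem 5** *For every sufficiently small $\delta$, there is a game satisfying the assumptions of this subsection that has a Nash equilibrium with $V\ge c\delta$.*

**Proof** Let the first $n-1=\lfloor a/\delta\rfloor$ traders have symmetric binary signals with log-likelihood ratio $\pm\delta$. Let the last trader be uninformed. Here $a\le1/4$ is a small constant, and the estimates below are uniform in $a$. All beliefs that we use lie in a fixed compact subinterval of $(0,1)$.

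Let $\bar v^k(\mu)=\mathbb E\sqrt{\mu^\sharp}$, where $\mu^\sharp$ is the update of $\mu$ by $k\le n-1$ signals. This is the value of the shares if $k$ more signals are revealed and the closing implied probabilities equal the resulting belief. Since $|\Lambda-1|\le1/2$, formula (11) shows that $\bar v_i^k$, as a function of $\mu_i$, has derivative at least $c$ and second derivative bounded by $K$.

*Play on the path.* Consider an informed trader with $k$ informed successors. Let $\mu$, $q$ and $p$ be the current belief, shares and price. Her posterior is $\mu^+$ or $\mu^-$. With posterior $\mu^\pm$, she places the order $x^\pm$ attaining $\Gamma(\mu^\pm)$, where

$$\Gamma(\mu')=\max_{x\ge0}\big\{x\cdot\bar v^k(\mu')-C(q+x)+C(q)\big\}.$$

We maintain the invariant $|p_i-\sqrt{\mu_i}|\le Ka\delta$, which holds at the opening. A positive signal raises $\sqrt{\mu_1}$ and lowers $\sqrt{\mu_2}$ by at least $c\delta$. For small $a$, (12) therefore gives

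$$\bar v_1^k(\mu^+)>p_1,\qquad \sqrt{\mu_2^+}<p_2.$$

So $x^+$ buys only shares of state 1, until their price reaches $\bar v_1^k(\mu^+)$. By (12), this restores the invariant. The negative signal is symmetric. Hence every signal is revealed.

Since $\bar v^0(\mu)=\sqrt\mu$, the last informed trader leaves the implied probabilities equal to the belief. The uninformed trader passes, which is optimal by (13). Each informed trader therefore earns $\Gamma(\mu^\pm)$, and $V\ge c(n-1)\delta^2\ge c\delta$.

*Imitation.* If type $+$ places $x^-$, each share of state 2 is worth

$$\frac{\mu_2^+}{\mu_2^-}\,\bar v_2^k(\mu^-)\le\frac{\mu_2^+}{\sqrt{\mu_2^-}}<\sqrt{\mu_2^+}<p_2$$

to her. She therefore loses money. The same holds for type $-$ placing $x^+$.

*Other deviations.* We first check that $\Gamma$ is convex between $\mu^-$ and $\mu^+$. Since $\|\bar v^k\|_2\le1$, at most one share is worth buying. Direct maximization gives $\Gamma=C(q)\sum_i\psi_i(\bar v_i^k)$, where $\psi_i(v)=0$ for $v\le p_i$ and

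$$\psi_i(v)=1-p_iv-\sqrt{(1-p_i^2)(1-v^2)}\quad\text{for }v\ge p_i.$$

Each $\psi_i$ is continuously differentiable. On the relevant range above $p_i$, we have $\psi_i''\ge c$ and $\psi_i'=O(\delta)$. Thus $(\psi_i\circ\bar v_i^k)''\ge c-O(\delta)>0$ there, which proves convexity.

Now fix $x\notin\{x^+,x^-\}$. For $s\in[0,1]$, put $\mu'=s\mu^++(1-s)\mu^-$ and consider the following continuation. The later informed traders reveal their signals by buying one share of the indicated state. The last trader then moves the implied probabilities to the update of $\mu'$ by those signals. The two types of the deviator earn

$$U_\pm(s)=\sum_i\frac{\mu_i^\pm}{\mu_i'}\,x_i\bar v_i^k(\mu')-C(q+x)+C(q).$$

Hence

$$sU_+(s)+(1-s)U_-(s)\le\Gamma(\mu')\le s\Gamma(\mu^+)+(1-s)\Gamma(\mu^-).$$

The closed sets $\{s:U_+(s)\le\Gamma(\mu^+)\}$ and $\{s:U_-(s)\le\Gamma(\mu^-)\}$ therefore cover $[0,1]$. The first contains $1$ and the second contains $0$, so they intersect. Prescribe the continuation given by the smallest common $s$. Then neither type gains from $x$. ∎

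Table 2 collects the comparison.

Table 2: Two states, one turn per trader, market opened at the prior

| Signals | Measure | LMSR | Share-ratio DPM, any equilibrium |
|---|---|---|---|
| Symmetric binary, ratio $L\ge2$ | $\log(1/\mathcal E)$ | $\Theta(n\log L)$ | $\Theta(\log L)$ |
| Symmetric binary, log-ratio $\delta\le1$ | $V$ | $\Theta(\min\{n\delta^2,1\})$ | $O(\delta)$ |
| Identically distributed, unbounded ratio | $\lim_{n\to\infty}\mathcal E$ | $0$ | $0$ |

## 4 Discussion

The simulations in [15] suggested a trade-off in which the DPM offers steadier prices in exchange for uncertain payoffs, at a cost that depends on the traders' risk preferences. Our results identify a cost that is present even when everyone is risk neutral. With bounded signals, adding traders cannot drive the error to zero, and no cost function in the class (1) changes this.

The cause is related to the complete-set property that Peters, So and Ye used to explain the volatility of the LMSR and the SCPM. In those mechanisms, the state prices sum to one and a complete set pays one. In the share-ratio DPM, the prices sum to more than one, and the bonus is meant to repay the difference. Theorem 1 shows that an accurate market pays almost no bonus. The difference then acts as a spread, although the organizer collects no fee.

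Our conclusions have several limits. Each trader places one buy order. There is no resale, no communication outside the market, and no trader who accepts an expected loss. Resale, repeated orders or noise traders could support behavior that Lemma 2 excludes, and we make no claim about those settings. We have not proved that Nash equilibria exist in every instance, which is one reason for working with the larger class of secure profiles. The equilibrium in Theorem 5 uses threats off the path that need not be sequentially rational.

Two quantitative questions remain open. One is the best exponent in Theorem 2, since the value from our proof is very large. The other is whether a bound like that of Theorem 4 holds with three or more states, where an order on one state might carry information about the others.
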